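# Large-Scale Constrained Distributionally Robust Optimization with Finite-Dimensional Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale methods for distributionally robust optimization (DRO) give each sample a weight that depends only on its own loss and on a few statistics of the dataset. Zhang et al. (2024) do this for non-convex losses and Cressie–Read uncertainty sets, using two dual variables. This paper determines for which uncertainty sets it can be done. We allow any law-invariant, uniformly integrable set, any continuous summary of the losses and any reweighting rule, and we ask only for arbitrarily small error. For every $m$, we prove that such $m$-dimensional summaries exist if and only if each worst-case weight function stays exactly optimal under all small changes of the loss distribution that satisfy $m$ linear conditions. This is a counterpart of the Pitman–Koopman–Darmois theorem, and it needs no smoothness of the robust objective. In dimension two it leaves only $\varphi$-divergence balls and constraints on the range of the likelihood ratio. If the weights are needed only up to a common factor, dimension one leaves only Cressie–Read balls and one family of two-level sets. For all other sets, the error of such summaries is bounded away from zero on large datasets.

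## 1 Introduction

DRO trains a model against the least favorable reweighting of its training data. Given $N$ possibly non-convex losses $\ell_i(x)$ and an uncertainty set $U$ of likelihood ratios, it solves
$$\inf_x\ \sup_{q\in U}\ \frac1N\sum_{i=1}^N q_i\,\ell_i(x). \tag{1}$$
A subgradient is $\frac1N\sum_i q_i\nabla\ell_i(x)$, where $q$ is a worst case. The obstacle at large scale is that each $q_i$ depends on all $N$ losses.

Zhang et al. (2024) remove this obstacle for Cressie–Read balls of order $k$. There $q_i$ is a fixed multiple of $((\ell_i-\eta)_+/\lambda)^{1/(k-1)}$, so the other samples matter only through the two numbers $(\lambda,\eta)$. The same pattern appears for conditional value at risk (CVaR), for the Kullback–Leibler (KL) divergence and for penalized DRO (Levy et al. 2020; Qi et al. 2022; Jin et al. 2021). In each case it comes from a dual formula for the set at hand.

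This leaves open how far the approach reaches. Other statistics, or a reweighting rule unrelated to duality, might handle many more sets. In this paper, we ask: *for which uncertainty sets can the $N$ losses be replaced by a summary whose dimension does not depend on $N$?*

### 1.1 Challenges and Contributions

- The first challenge is that an algorithm needs only approximate weights, and its summary need not minimize an objective or solve an equation. We show that this freedom is illusory. For every $m$, approximate $m$-dimensional summaries exist exactly when the worst-case weight functions persist along locally affine sets of loss distributions of codimension at most $m$ (Theorem 1).

- The second challenge is that the robust objective is non-smooth, and is in general neither convex nor concave in the loss distribution. We pass to a Moreau envelope that leaves the worst-case weights unchanged. A fixed-point argument bounds the rank of its Hessian, and a rigidity argument turns this bound into flatness.

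- We obtain complete lists in low dimension. Dimension two suffices exactly for $\varphi$-divergence balls and for range sets, which constrain the smallest and largest weight jointly (Theorem 2).

- We characterize the Cressie–Read family. Apart from one two-level family, its members are the only sets for which a one-dimensional summary determines the weights up to a common factor (Theorem 3).

### 1.2 Related Work

**Large-Scale DRO.** Dual formulas for $\varphi$-divergence balls are classical (Ben-Tal et al. 2013; Shapiro 2017), and Duchi and Namkoong (2021) reduce the Cressie–Read dual to one threshold. Li (2026) shows that superlinear growth of $\varphi$ decides whether the sample complexity is independent of the data distribution. These works start from a given family of sets. We prove converse statements.

**Characterizations of Risk Measures.** The closest earlier result is that of Embrechts et al. (2021). They characterize CVaR among coherent risk measures that are the minimum of an expected loss over one scalar. Ziegel (2016) characterizes the elicitable coherent risk measures. Fissler and Ziegel (2016) and Frongillo and Kash (2021) count the parameters needed to elicit given functionals. These results assume an exact variational representation. We assume none, and treat every dimension.

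**Sufficiency and Rigidity.** The Pitman–Koopman–Darmois theorem (Darmois 1935; Koopman 1936; Pitman 1936) says that, under regularity conditions, a sufficient statistic of fixed dimension forces an exponential family. Our model of a continuous encoder with an arbitrary decoder is in the spirit of nonlinear widths (DeVore, Howard, and Micchelli 1989). Flatness of functions with low-rank Hessians goes back to Hartman and Nirenberg (1959). Jerrard and Pakzad (2017) prove it at low regularity using currents, and the finite-dimensional step of our Lemma 3 is a version of their result.

## 2 Preliminaries and Problem Model

### 2.1 Notations

Random variables live on $(0,1)$ with Lebesgue measure. We identify a vector in $\mathbb R^N$ with a step function on $N$ equal cells. A *density* is a function $q\ge0$ with $\mathbb Eq=1$. For a set $U$ of densities, let
$$R(X)=\sup_{q\in U}\mathbb E[qX],\qquad \|X\|_U=R(|X|).$$
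A maximizer is a *worst case* for $X$. Statements about the values of a function ignore null sets.

### 2.2 Assumptions

- $U$ is nonempty, convex and closed in $L^1$. It is law-invariant: membership depends only on the distribution of $q$.
- $U$ is uniformly integrable: $\kappa(s):=\sup\{\mathbb E[q1_A]:q\in U,\ |A|\le s\}\to0$ as $s\to0$.

The first assumption covers divergence balls, spectral risk measures and their intersections. Without the second, a vanishing fraction of the data can change $R$ by a constant, which rules out sampling guarantees independent of $N$.

We use some standard consequences (see Föllmer and Schied 2016). The set $U$ is weakly compact and closed under conditional expectation. Its nondecreasing members form a compact set $K\subset L^1$. Every worst case for a strictly increasing $X$ lies in $K$. Finally, $\kappa$ is subadditive and
$$\|X\|_U\le\int_0^\infty\kappa(\Pr(|X|>s))\,ds. \tag{2}$$

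The following sets will appear.

- A **$\varphi$-divergence ball** is $\{q:\mathbb E\varphi(q)\le\rho\}$ with $\rho>0$. Here $\varphi\ge0$ is convex, lower semicontinuous and superlinear, is infinite on $(-\infty,0)$, and has $\varphi(1)=0$.
- A **Cressie–Read ball** has $\varphi(v)=\frac{v^k-kv+k-1}{k(k-1)}$ with $k>1$. We include its limit $k=1$, the KL ball.
- A **range set** is $\{q:a\le q\le b\text{ for some }(a,b)\in C\}$, where $C\subset[0,1]\times[1,\infty)$ is compact and convex.
- A **ratio set** is a range set with $a/b$ constant on $C$. A **box** is one for which $C$ is a point.

CVaR is a box with $a=0$. The constraint $\sup q\le\Gamma\inf q$ gives a ratio set.

### 2.3 Summaries and Reweighting Rules

We measure the quality of weights $q$ for a loss $X$ by
$$\operatorname{err}(q,X)=\inf_{q'\in U}\big\{\|q-q'\|_1+R(X)-\mathbb E[q'X]\big\}.$$
This is convex and 1-Lipschitz in $q$, and 2-Lipschitz in $X$ for $\|\cdot\|_U$. If $q\ge0$, dividing $q$ by its mean at most doubles it.

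The error has a direct algorithmic meaning. For $G$-Lipschitz losses, the single-sample gradient $q_i\nabla\ell_i$ has mean within $G\cdot\operatorname{err}$ of the gradient under an $\operatorname{err}$-optimal member of $U$. Conversely, the minimax theorem gives
$$\operatorname{err}(q,\ell)=\max_{\|d\|_\infty\le1}\{\mathbb E[qd]+R(\ell)-R(\ell+d)\}.$$
For the maximizing $d$, the weights $q$ make $x=0$ look stationary for $R(\ell+xd)-x\,\mathbb E[qd]$, although $x=1$ is better by $\operatorname{err}(q,\ell)$.

An *$m$-dimensional summary* is a continuous map $T:[0,1]^N\to Z$, where $Z$ is a compact polyhedron of dimension at most $m$. This includes every continuous map into $\mathbb R^m$. A *rule* is any function $r:[0,1]\times Z\to\mathbb R$. Together they give the weights $q_i=r(\ell_i;T(\ell))$. Define
$$e_m(U,N)=\inf_{Z,T,r}\ \sup_{\ell\in[0,1]^N}\operatorname{err}(q,\ell),\qquad e_m(U)=\liminf_{N\to\infty}e_m(U,N).$$
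Define $e_m^\circ$ in the same way, but with $r\ge0$ and the weights divided by their mean, which must be positive. This is the relevant quantity when a common factor is absorbed in the stepsize.

### 2.4 Loss Distributions and Profiles

Fix a reference law $P_*$ on an open interval $I$, with smooth positive density, distribution function $F_*$ and quantile function $X_*$. We take either the uniform law on $I=(0,1)$ or a law on $I=\mathbb R$, and require
$$F_*'\ge F_*(1-F_*),\qquad\int_0^\infty\kappa(P_*(|t|>s))\,ds<\infty. \tag{3}$$
Such a law on $\mathbb R$ exists. Choose $s_n\downarrow0$ with $\kappa(2s_n)\le2^{-n}$ and $s_{n+1}\le s_n/10$. Let $X_*$ be odd about $1/2$ and increase by one on each $[s_{n+1},s_n]$, with $0<X_*'(u)\le1/u$ for $u\le1/2$.

Let $\mathbb H$ be the Hilbert space of functions $\delta$ on $I$ with $\int\delta\,dP_*=0$ and norm $\|\delta\|=\|(\delta\circ X_*)'\|_2$. Then $\|\delta\|_\infty\le\|\delta\|$, and the embedding into $L^\infty$ is compact. We consider the laws $p\,dP_*$ with
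$$p\in\mathcal P=\{p\in1+\mathbb H:\inf p>0\}.$$
Write $F_p$ and $X_p$ for their distribution and quantile functions, and $R(p)=R(X_p)$. By (2), (3) and truncation, $p\mapsto X_p$ is continuous for $\|\cdot\|_U$.

A *profile at $p$* is a function $w$ such that $w(X_p)$ is a worst case for $X_p$. It gives the worst-case weight as a function of the loss, and has the form $q\circ F_p$ with $q\in K$. Let $\Sigma$ be the set of all profiles.

For $w\in L^1(P_*)$ with primitive $W$, define $\mathcal Aw\in\mathbb H$ by
$$\langle\mathcal Aw,\delta\rangle=\int W\delta\,dP_*=-\int_I w\Delta\,dt,\qquad\text{where }\Delta(t)=\int_{s<t}\delta\,dP_*.$$
By (3), $|\Delta|\le2\|\delta\|_\infty F_*'$, so $\mathcal A$ is a compact operator. It is injective, since $\Delta$ can be any smooth function of compact support. A set of profiles is *$m$-rectifiable* if its image under $\mathcal A$ is covered by countably many Lipschitz images of subsets of $\mathbb R^m$.

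## 3 Analysis of Finite Summaries

In this section, we develop the four lemmas behind the main theorem. All proofs are in the appendix.

### 3.1 A Smooth Envelope with the Same Profiles

Profiles need not be unique or continuous in $p$. A change of coordinates removes both problems. For $c\in(0,1)$, let $O_c=\{p\in\mathcal P:\inf p>c,\ \|p-1\|<1/c\}$.

**Lemma 1.** *For all small $\tau>0$, each $y\in O_c$ can be written uniquely as $y=p+\tau\mathcal Aw$, where $p\in\overline{O_{c/2}}$ and $w$ is a profile at $p$. The function $f(y)=R(p)+\frac\tau2\|\mathcal Aw\|^2$ has the Lipschitz gradient $\nabla f(y)=\mathcal Aw$.*

### 3.2 A Topological Obstruction

An *$n$-cube* is a family $(p_\theta,w_\theta)$, $\theta\in[-1,1]^n$, such that $w_\theta$ is a profile at $p_\theta$ and both $p_\theta$ and $\mathcal Aw_\theta$ are continuous. We say that $U$ has *property $(C_m)$* if every $(m+1)$-cube has equal profiles at two points on opposite faces.

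**Lemma 2.** *If $e_m(U)=0$, then $(C_m)$ holds. If $e_m^\circ(U)=0$, then $(C_{m+1})$ holds, and every $(m+1)$-cube has proportional profiles at two points on opposite faces.*

### 3.3 From Low Rank to Flatness

We say that $f$ has *rank at least $j$ at $y$* if its restriction to some finite-dimensional affine subspace through $y$ is twice differentiable at $y$, with Hessian of rank at least $j$.

**Lemma 3.** *Let $f$ have a Lipschitz gradient on an open convex subset $O$ of a separable Hilbert space. Suppose that no point of $O$ has rank above $j$, and that every neighborhood of $y\in O$ contains a point of rank at least $j$. Then $\nabla f$ is constant on $O\cap(y+L)$ for some closed subspace $L$ of codimension at most $j$.*

The last lemma goes back from profiles to summaries.

**Lemma 4.** *If $\Sigma$ is $m$-rectifiable, then $e_m(U,N)=0$ for all $N$. If $\{w/\int w\,dP_*:w\in\Sigma\}$ is $m$-rectifiable, then $e_m^\circ(U,N)=0$ for all $N$.*

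## 4 Summaries of Arbitrary Dimension

**Theorem 1.** *For every $m\ge1$ and either reference law, the following are equivalent.*

1. *$e_m(U)=0$.*
2. *For every $p\in\mathcal P$ and every profile $w$ at $p$, there are continuous linear functionals $V_1,\dots,V_m$ on $\mathbb H$ such that $w$ is also a profile at $p+\delta$ for all small $\delta$ with $V_1(\delta)=\dots=V_m(\delta)=0$.*
3. *$\Sigma$ is $m$-rectifiable.*

*If they hold, then $e_m(U,N)=0$ for every $N$, and the functionals can be chosen so that*
$$R(p+\delta)=R(p)+\int W\delta\,dP_*$$
*for these $\delta$. If moreover $w$ takes more than two values, then $m\ge2$, and one can take*
$$V_1(\delta)=\int w\,\delta\,dP_*,\qquad V_2(\delta)=\int\varphi(w)\,\delta\,dP_*, \tag{4}$$
*where $\varphi$ is the convex conjugate of $W$.*

The conditions in (4) fix the total weight and a $\varphi$-divergence. Thus the worst cases with more than two values are swept out by pieces of $\varphi$-divergence spheres, each cut by at most $m-2$ further linear conditions. The theorem is also a dichotomy: either the error can be made arbitrarily small for every $N$, or it exceeds a positive constant for all large $N$.

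Every dimension occurs. Let $R(X)=\mathbb E[\sigma X]$ for nondecreasing $X$, where $\sigma$ is a fixed nondecreasing density. The profile at $p$ is $\sigma\circ F_p$. It persists exactly when $F_p(t)$ is unchanged at every $t$ for which $F_p(t)$ is a point of increase of $\sigma$. Hence $e_m(U)=0$ if and only if $\sigma$ has at most $m$ points of increase.

### Proof Sketch of Theorem 1

A Hessian of rank $m+1$ for the envelope $f$ would give a small cube whose opposite faces have different profiles, contrary to Lemma 2. Lemma 3 then makes $\nabla f=\mathcal Aw$ constant on affine pieces of codimension at most $m$. On such a piece, $y\mapsto p$ is a translation, which gives statement 2. Countably many $m$-dimensional planes meet all the pieces, which gives statement 3. Lemma 4 closes the cycle.

## 5 $\varphi$-Divergences and the Cressie–Read Family

When $m=2$, the two conditions in (4) leave no room for others. This leads to an explicit list.

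**Theorem 2.** *$e_2(U)=0$ if and only if $U$ is a $\varphi$-divergence ball or a range set. Also, $e_1(U)=0$ if and only if $U$ is a box.*

For Cressie–Read balls, the variable $\lambda$ only rescales the weights. The next theorem shows that this property essentially defines the family.

**Theorem 3.** *$e_1^\circ(U)=0$ if and only if $U$ is a Cressie–Read ball with $1\le k<\infty$ or a ratio set.*

In particular, the Cressie–Read balls are the only sets with $e_1^\circ(U)=0$ whose profiles can take more than two values.

## 6 Conclusion

We characterized, in every dimension, the uncertainty sets whose worst-case weights can be recovered from a sample's own loss and a finite-dimensional summary. In the lowest dimensions, the answer singles out the $\varphi$-divergences and the Cressie–Read family, together with explicit two-level sets. The results concern what a summary can represent, and do not bound the number of iterations needed to track it. They do not cover transport-based sets or rules that compare samples within a mini-batch. The error floors are obtained by compactness, and their size remains open.

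## Appendix A: Proof of Lemma 1

Let $D=\overline{O_{c/2}}$ and $J_q(p)=\mathbb E[qX_p]$, so that $R=\max_{q\in K}J_q$. Take $p,p'\in D$ and put $\delta=p'-p$. Then $F_{p'}-F_p=\Delta$.

Let $I_s$ be the interval between $X_p(s)$ and $X_{p'}(s)$. Since $p,p'\ge c/2$,
$$P_*(I_s)\le\tfrac2c\,|\Delta(X_{p'}(s))|\le\tfrac4{c^2}\|\delta\|(1-s).$$
For $q\in K$ we have $\int(1-s)\,dq(s)\le1$, and therefore
$$\int|q\circ F_{p'}-q\circ F_p|\,dP_*=\int P_*(I_s)\,dq(s)\le\tfrac4{c^2}\|\delta\|. \tag{5}$$

By Fubini's theorem,
$$J_q(p')-J_q(p)=-\int_I\int_{F_p(t)}^{F_{p'}(t)}q(u)\,du\,dt.$$
The inner integral differs from $q(F_p)\Delta$ by at most $|\Delta|\,|q(F_{p'})-q(F_p)|$. Using $|\Delta|\le2\|\delta\|F_*'$ and (5), we obtain, with $\Lambda=8/c^2$,
$$|J_q(p')-J_q(p)-\langle\mathcal A(q\circ F_p),\delta\rangle|\le\Lambda\|\delta\|^2,\qquad\|\mathcal A(q\circ F_p)\|\le\Lambda. \tag{6}$$

Thus $R$ is $\Lambda$-Lipschitz on $D$, and $R+\Lambda\|\cdot\|^2$ is convex. The profiles at $p$ form a compact convex set. By Danskin's theorem, their image under $\mathcal A$ is the subdifferential of $R$ at any interior point $p$.

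For $\tau\le1/(4\Lambda)$, let
$$f(y)=\min_{p\in D}\Big\{R(p)+\frac{\|p-y\|^2}{2\tau}\Big\}.$$
This Moreau envelope of a weakly convex function has a unique minimizer $p$ and the Lipschitz gradient $(y-p)/\tau$ (see Davis and Drusvyatskiy 2019). For $y\in O_c$ we have $\|p-y\|\le2\tau\Lambda$, so $p$ is interior to $D$ when $\tau$ is small. Hence $(y-p)/\tau=\mathcal Aw$ for a profile $w$ at $p$.

Conversely, any representation $y=p+\tau\mathcal Aw$ makes $p$ the minimizer, by (6). Since $\mathcal A$ is injective, the representation is unique. ∎

## Appendix B: Proof of Lemma 2

**Step 1: a rule for distributions.** Let $e_m(U)=0$, let $\mathcal C\subset\mathcal P$ be compact, and let $\epsilon>0$. We construct a continuous map $p\mapsto\omega_p\in L^1(P_*)$ on $\mathcal C$ with two properties:

- $\operatorname{err}(\omega_p(X_p),X_p)<\epsilon$ for all $p\in\mathcal C$;
- its image lies in a Lipschitz image of an $m$-dimensional polyhedron.

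Choose a bounded, continuous, nondecreasing staircase $\sigma$ on $I$. It is constant on finitely many disjoint intervals $I_1,\dots,I_J$ of positive length that carry almost all the mass, and $\|X_p-\sigma(X_p)\|_U$ is small, uniformly on $\mathcal C$. Form the dataset
$$\ell_i(p)=\sigma\big(X_p((i-\tfrac12)/N)\big),$$
which is continuous in $p$. As $N\to\infty$, $\|\ell(p)-\sigma(X_p)\|_U\to0$ uniformly.

Since $\operatorname{err}(q,a\ell+b)\le\max(1,a)\operatorname{err}(q,\ell)$ for $a>0$, the hypothesis applies to losses in the range of $\sigma$. It gives arbitrarily large $N$ and a pair $(T,r)$ with arbitrarily small error. Write $T(p)=T(\ell(p))$, and let $q$ be the resulting weights. For $z\in Z$, let $\tilde\omega_z$ equal $r(\sigma(I_j);z)$ on $I_j$ and zero elsewhere.

Call a cell *clean* if $X_p$ maps it into one $I_j$. On clean cells, $\tilde\omega_{T(p)}(X_p)=q$. The union $B$ of the other cells has small measure, and
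$$\int_B|q|\le\operatorname{err}(q,\ell(p))+\kappa(|B|).$$
Each set $X_p^{-1}(I_j)$ meets $B$ in measure at most $2/N$, while its clean part has measure bounded below. Hence $\int_B|\tilde\omega_{T(p)}(X_p)|=O(1/N)$. With suitable choices, therefore,
$$\operatorname{err}(\tilde\omega_{T(p)}(X_p),X_p)<\epsilon\quad\text{for all }p\in\mathcal C.$$

For fixed $z$, the set of $p$ with $\operatorname{err}(\tilde\omega_z(X_p),X_p)<\epsilon$ is open and contains $T^{-1}(z)$. By compactness, it contains the preimage of a neighborhood of $z$. Take finitely many such neighborhoods, of points $z_j$, that cover $T(\mathcal C)$, and a subordinate Lipschitz partition of unity $\chi_j$. By convexity of the error,
$$\omega_p=\sum_j\chi_j(T(p))\,\tilde\omega_{z_j}$$
has both properties.

If instead $e_m^\circ(U)=0$, the same estimates apply after normalization. A normalized convex combination of nonnegative functions is a convex combination of their normalizations. So we get a continuous $\omega_p\ge0$ with small error that is a positive multiple of a Lipschitz function of $T(p)$.

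**Step 2: limits.** Suppose that $p_n\to p$ in $\mathcal P$ and $\operatorname{err}(\omega_n(X_{p_n}),X_{p_n})\to0$. We claim that, along a subsequence, $\mathcal A\omega_n\to\mathcal Aw$ for a profile $w$ at $p$.

Choose asymptotically optimal $q_n\in U$ with $\|\omega_n(X_{p_n})-q_n\|_1\to0$. A subsequence converges weakly to some $q\in U$. By (2), (3) and truncation, $q$ is a worst case for $X_p$. For bounded continuous $g$, uniform integrability gives
$$\int g\,(q_n\circ F_{p_n})\,dP_*=\mathbb E\big[q_n\,(g/p_n)(X_{p_n})\big]\longrightarrow\int g\,(q\circ F_p)\,dP_*.$$
Taking $g=\Delta/F_*'$ shows that $\mathcal A\omega_n\to\mathcal A(q\circ F_p)$ weakly. The convergence is in norm because $\mathcal A$ is compact.

**Step 3: a fixed point.** Suppose that a cube over $\Theta=[-1,1]^{m+1}$ violates $(C_m)$. Using distances to the images of its faces, choose a Lipschitz map $\gamma:\mathbb H\to\mathbb R^{m+1}$ such that
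$$\theta_i\,\gamma_i(\mathcal Aw_\theta)\ge1\quad\text{whenever }|\theta_i|=1. \tag{7}$$

Choose $c$ with all $p_\theta\in O_{2c}$, and put $y_\theta=p_\theta+\tau\mathcal Aw_\theta$. Let $\mathcal S$ be the closure of $\{\mathcal Aw:\|w\|_{L^1(P_*)}\le2/c\}$, and let
$$\mathcal C=\overline{\operatorname{conv}}\{y_\theta:\theta\in\Theta\}-\tau\mathcal S.$$
This set is compact and convex. For small $\tau$, it lies in $\overline{O_{c/2}}$ and all $y_\theta$ lie in $O_c$.

Take $\omega$ from Step 1. The set $\{\gamma(\mathcal A\omega_p):p\in\mathcal C\}$ is Lebesgue-null in $\mathbb R^{m+1}$, so it misses some $a\in(-\frac12,\frac12)^{m+1}$. By Schauder's theorem, the map
$$(\theta,p)\mapsto\Big(\operatorname{proj}_\Theta\big(\theta+a-\gamma(\mathcal A\omega_p)\big),\ \operatorname{proj}_{\mathcal C}\big(y_\theta-\tau\mathcal A\omega_p\big)\Big)$$
has a fixed point in $\Theta\times\mathcal C$. Since $a\ne\gamma(\mathcal A\omega_p)$, some index $i$ has $|\theta_i|=1$ and $\theta_i\gamma_i(\mathcal A\omega_p)<\frac12$.

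Let $\epsilon\to0$ and pass to a subsequence with $i$ fixed. Step 2 gives a limit $(\theta,p)$ and a profile $w$ at $p$ with $\theta_i\gamma_i(\mathcal Aw)\le\frac12$. The point $y_\theta-\tau\mathcal Aw$ lies in $\mathcal C$, so it equals $p$. Lemma 1 then gives $w=w_\theta$, which contradicts (7).

Now let $e_m^\circ(U)=0$. Then $\omega_p$ is a locally Lipschitz function of $m+1$ parameters, and the same argument gives $(C_{m+1})$. For the last assertion, apply $\gamma$ to $\mathcal A\omega/\|\mathcal A\omega\|$ throughout. This is a locally Lipschitz function of only $m$ parameters. ∎

## Appendix C: Proof of Lemma 3

If $j=0$, then $\nabla f$ is constant. Assume $j\ge1$.

**Step 1: finite dimension.** Let $O\subset\mathbb R^n$ with $n>j$, and write $H(x)$ for the Hessian. We show that, for almost every $x$ at which $H(x)$ has rank $j$, the gradient is constant on $O\cap(x+\ker H(x))$.

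Put $\Pi(x)=(\nabla f(x),\ x\cdot\nabla f(x)-f(x))$. Where $H$ exists, $D\Pi(x)v=(Hv,\ x\cdot Hv)$. The range of $D\Pi(x)$ is thus
$$S(x)=\{(u,\ x\cdot u):u\in\operatorname{ran}H(x)\}.$$
Since $H$ is symmetric,
$$S(x)=S(x')\quad\Longrightarrow\quad x'-x\in\ker H(x). \tag{8}$$

Fix a $(j+1)$-dimensional parallelepiped $B_0$. For almost every translate $B\subset O$, the Hessian exists at almost every point of $B$ and of $\partial B$. Its rank is at most $j$, so the pushforward current $\Pi_\#[B]$ vanishes. Hence so does its boundary $\Pi_\#[\partial B]$.

We now use the area formula for pushforwards (Federer 1969, Section 4.1). For $\mathcal H^j$-almost every $\zeta\in\Pi(\partial B)$, there are finitely many preimages in $\partial B$. At each of them, $D\Pi$ maps the tangent plane of $\partial B$ onto the approximate tangent plane of $\Pi(\partial B)$ at $\zeta$. The multiplicity of the current is the sum of the resulting signs, and here it is zero.

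Consider points $x\in\partial B$ at which $H(x)$ is injective on the face. For almost every such $x$, there is therefore a second point $x'\in\partial B$ with $\Pi(x')=\Pi(x)$ and $S(x')=S(x)$. The space $x+\ker H(x)$ meets the affine hull of $B$ in a line transversal to the face. By (8), $x'$ is the point at which this line exits $B$. So $\nabla f$ takes the same value at $x$ and at the exit point.

Apply this to all $B_0$ with rational edges. By Fubini's theorem, for almost every $x$ of rank $j$, the conclusion holds for every such $B_0$ and almost every admissible position of $x$ on its boundary. Given $x_1\ne x$ in $O\cap(x+\ker H(x))$, take a thin parallelepiped in $O$ with axis $[x,x_1]$ and base transversal to the kernel. Approximating it by admissible rational ones gives exit points that tend to $x_1$. Hence $\nabla f(x_1)=\nabla f(x)$.

**Step 2: infinite dimension.** Choose $y_n'$ within $1/n$ of $y$ that has rank $j$ on a section $E_n'$. There are directions $d_1,\dots,d_j$ in $E_n'$ and a continuous linear map $M$ into $\mathbb R^j$, factoring through the projection onto those of $E_n'$, such that
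$$M\nabla f\Big(y_n'+s\sum_i\theta_id_i\Big)=M\nabla f(y_n')+s\theta+o(s),\qquad\theta\in[-1,1]^j. \tag{9}$$
For small $s$, the image of this cube contains a ball, by the Poincaré–Miranda theorem. The same holds for all nearby translates of the cube. On each of them, the Jacobian is therefore nonzero on a set of positive measure.

Let $E_n$ be a finite-dimensional affine subspace that contains $E_n'$ and the directions of the first $n$ vectors of an orthonormal basis. Let $P_n$ be the projection onto its directions. By Fubini's theorem, $f|_{E_n}$ has rank $j$ on a set of positive measure within $2/n$ of $y$.

Step 1 now gives points $y_n\to y$ and orthonormal directions $v_{n,1},\dots,v_{n,j}$ of $E_n$ with the following property. We have $P_n\nabla f(y_n+d)=P_n\nabla f(y_n)$ whenever $y_n+d\in O\cap E_n$ and $d$ is orthogonal to all $v_{n,i}$.

Pass to weak limits $v_{n,i}\rightharpoonup v_i$, and let $L=\{v_1,\dots,v_j\}^\perp$. For $d\in L$ with $y+d\in O$, the vectors
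$$d_n=P_nd-\sum_i\langle d,v_{n,i}\rangle v_{n,i}$$
converge to $d$ and are orthogonal to all $v_{n,i}$. Taking limits gives $\nabla f(y+d)=\nabla f(y)$. ∎

## Appendix D: Proof of Lemma 4

Fix $\epsilon>0$. For $t\in[0,1]$, let $g_t\in\mathcal P$ be the density of a mixture that depends continuously on $t$. With probability $1-\beta$, it is a smooth bump within $\beta$ of $t$. With probability $\beta$, it is $P_*$.

Given a dataset $\ell$, draw $i$ uniformly and then $Y$ from $g_{\ell_i}\,dP_*$. By (2) and (3), $\|Y-\ell\|_U\le\epsilon$ for small $\beta$, uniformly in $\ell$ and $N$. The density $y=\frac1N\sum_ig_{\ell_i}$ of $Y$ is continuous in $\ell$. It lies in a fixed compact subset $\mathcal C$ of some $O_c$.

Write $y=p+\tau\mathcal Aw_y$ as in Lemma 1, with $w_y=q\circ F_p$. The variable $q(F_y(Y))$ belongs to $U$. By (5) and (6), it is within $O(\tau)$ of $w_y(Y)$ in $L^1$ and is $O(\tau)$-optimal for $Y$. So $\operatorname{err}(w_y(Y),\ell)\le3\epsilon$ for small $\tau$.

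The functions $w_y$ are nondecreasing and uniformly integrable, so they form a relatively compact set in $L^1(P_*)$. Since $\mathcal A$ is injective, $y\mapsto w_y$ is continuous in $L^1(P_*)$, and $\mathcal A$ is a homeomorphism on the compact set $\Sigma_0=\{w_y:y\in\mathcal C\}$.

By hypothesis, $\mathcal H^{m+1}(\mathcal A\Sigma_0)=0$. Szpilrajn's theorem shows that $\Sigma_0$ has covering dimension at most $m$. Alexandrov's theorem then gives a continuous map $\pi$ from $\Sigma_0$ to an $m$-dimensional polyhedron whose fibers have $L^1(P_*)$-diameter at most $\epsilon c/2$. For both theorems, see Hurewicz and Wallman (1941).

Choose any $\bar w_z\in\pi^{-1}(z)$, and set
$$T(\ell)=\pi(w_y),\qquad r(t;z)=\int g_t\,\bar w_z\,dP_*.$$
Since $y\le2/c$, we have $\operatorname{err}(\bar w_{T(\ell)}(Y),\ell)\le4\epsilon$. The weights of the rule are the conditional expectation of $\bar w_{T(\ell)}(Y)$ given $i$. Conditioning preserves $U$ and $\mathbb E[q'\ell]$, and it contracts $L^1$. So their error is at most $4\epsilon$.

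For the second assertion, apply $\pi$ to $w_y/\int w_y\,dP_*$, with fibers of diameter at most $\epsilon c^2/4$. A multiple of the resulting weights has error at most $4\epsilon$. The normalized weights then have error at most $8\epsilon$. ∎

## Appendix E: Proof of Theorem 1

By Lemma 2, statement 1 implies $(C_m)$. We show that $(C_m)$ implies statement 2.

Fix $(p,w)$, and choose $c,\tau$ so that $y=p+\tau\mathcal Aw\in O_c$. No point has rank above $m$ for $f$. Otherwise, (9) with $j=m+1$ would give a cube whose opposite faces have different profiles.

Let $j\le m$ be the largest integer such that every neighborhood of $y$ contains a point of rank at least $j$. Lemma 3 applies on a small ball around $y$. It gives a subspace $L$ of codimension at most $j$ with $\nabla f(y+\delta)=\mathcal Aw$ for small $\delta\in L$. By Lemma 1, $w$ is a profile at $p+\delta$. This is statement 2.

On this piece, $f$ is affine with gradient $\mathcal Aw$. Since $f(y+\delta)=R(p+\delta)+\frac\tau2\|\mathcal Aw\|^2$, we get $R(p+\delta)-R(p)=\int W\delta\,dP_*$.

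We also have $\int w\,(p+\delta)\,dP_*=1$ and $R(p+\delta)=\int tw(t)\,(p+\delta)\,dP_*$. As $\varphi(w(t))=tw(t)-W(t)$, both functionals in (4) vanish on $L$.

Suppose that $w$ takes more than two values. Then $1$, $w$ and $\varphi(w)$ are linearly independent. Otherwise, convexity would make $\varphi$ affine on $(\inf w,\sup w)$. Since $t\in\partial\varphi(w(t))$, only one $t$ could then have $\inf w<w(t)<\sup w$, a contradiction. The functionals in (4) are therefore independent, so $j\ge2$. They can be completed to a list of $m$ functionals that defines $L$.

Next, assume statement 2, and fix $(p,w)$ and $y$ as above, with rational $c,\tau$. By Lemma 1, $\nabla f=\mathcal Aw$ near $y$ in $y+L$, where $L$ has codimension at most $m$. Consider the countably many affine subspaces of dimension at most $m$ that are spanned by points of a fixed countable dense set. One of them is close enough to $y+L^\perp$ to meet this piece. So $\mathcal A\Sigma$ is covered by the images of these subspaces under countably many Lipschitz maps $\nabla f$. This is statement 3.

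Finally, by Lemma 4, statement 3 implies $e_m(U,N)=0$ for all $N$. ∎

Together with Lemma 2, this proof also shows that $e_m^\circ(U)=0$ implies $e_{m+1}(U)=0$.

## Appendix F: Proofs of Theorems 2 and 3

The set $U=\{1\}$ is a box and has zero error, so we exclude it. Then no profile is constant, because a nonconstant $q\in K$ has $\mathbb E[qX_p]>\mathbb EX_p$.

We use the standard optimality conditions for a $\varphi$-divergence ball with $1$ in the interior of $\operatorname{dom}\varphi$ (Shapiro 2017; see also Li 2026). For bounded atomless $X$, there are $\lambda\ge0$ and $\eta$ such that every worst case $q$ satisfies one of the following.

- **(a)** $\lambda>0$, $q=(\varphi^*)'((X-\eta)/\lambda)$ and $\mathbb E\varphi(q)=\rho$.
- **(b)** $\lambda=0$, the domain of $\varphi$ is a bounded interval, and $q$ equals its lower endpoint on $\{X<\eta\}$ and its upper endpoint on $\{X>\eta\}$.

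### F.1 Sufficiency

Use the uniform reference law and Lemma 4. Each family below is locally Lipschitz in its parameters, as a map into $L^1(0,1)$.

For a $\varphi$-divergence ball, (a) and (b) cover $\Sigma$ by families with at most two parameters. For a Cressie–Read ball, only (a) occurs. The profiles are then proportional to $(t-\eta)_+^{1/(k-1)}$, or to $e^{t/\lambda}$ if $k=1$, which leaves one parameter.

For a range set, a worst case is optimal within one box, so its profile jumps once, from $a$ to $b$. The pair $(a,b)$ lies on the boundary of $C$, since otherwise the box could be enlarged. That boundary is a Lipschitz curve, so two parameters suffice. For a box, only the jump location varies. For a ratio set, the same holds after normalization.

### F.2 A Profile with More Than Two Values

From now on, use a reference law on $\mathbb R$ and assume $e_2(U)=0$. Suppose that some profile $w$ at some $p_0$ takes more than two values. Let $\varphi=W^*$, $\psi=\varphi(w)$ and $\rho=\int\psi\,p_0\,dP_*$. We first claim that $w$ is a profile at *every* $p\in\mathcal P$ with
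$$\int w\,p\,dP_*=1,\qquad\int\psi\,p\,dP_*=\rho. \tag{10}$$

Choose $c,\tau$ so that $O_c$ contains both $p_0+\tau\mathcal Aw$ and $p+\tau\mathcal Aw$. In Appendix E, the integer $j$ at the first point is at least two, and no point has rank above two. So Lemma 3 applies on all of $O_c$. Its subspace has codimension at most two and is annihilated by the two independent functionals in (4). It is therefore their common kernel, which contains $p-p_0$. This proves the claim.

The function $\varphi$ is superlinear, and its domain has endpoints $\inf w<1<\sup w$. Jensen's inequality and the independence of $1,w,\psi$ give $\rho>\varphi(1)$. After subtracting a supporting line at $1$, we see that
$$U_\varphi=\{q:\mathbb E\varphi(q)\le\rho\}$$
is a $\varphi$-divergence ball. We show that $U=U_\varphi$.

Let $X$ be bounded and strictly increasing, and consider its worst case $q$ in $U_\varphi$. In case (b), $\mathbb E\varphi(q)$ would be the value at $1$ of the chord of $\varphi$ across its domain. This value exceeds $\rho=\mathbb E\varphi(w(X_{p_0}))$, again by independence. So (a) holds. Thus $X'=(X-\eta)/\lambda$ has worst case $w(X')$ in $U_\varphi$, and its law $\nu$ satisfies the two moment equations in (10).

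Let $\nu_n$ be mollifications of $\nu$. Their two moments converge to $(1,\rho)$, since $\nu$ is atomless and has compact support. The moment map is an affine surjection from $1+\mathbb H$ onto $\mathbb R^2$. Hence we can choose $\epsilon_n\to0$ slowly and $p_n'\to p_0$ so that
$$p_n\,dP_*=(1-\epsilon_n)\,\nu_n+\epsilon_n\,p_n'\,dP_*$$
satisfies (10) exactly. By the claim,
$$R(p_n)=\int tw(t)\,p_n\,dP_*\longrightarrow\mathbb E[X'w(X')].$$
By (2) and (3), also $R(p_n)\to R(X')$.

So $U$ and $U_\varphi$ have the same support function at $X'$, and hence at $X$. By law invariance and continuity, their support functions agree on all bounded variables. Therefore $U=U_\varphi$.

### F.3 All Profiles Have Two Values

For $v=(\alpha,\beta)\in(0,\infty)^2$, put $s(v)=\beta/(\alpha+\beta)$. Let $q_v$ equal $1-\alpha$ on $(0,s(v))$ and $1+\beta$ on $(s(v),1)$. For nondecreasing $X$,
$$\mathbb E[q_vX]-\mathbb EX=J_X(v):=\int h_v\,dX,\qquad h_v(u)=\min\{\alpha u,\ \beta(1-u)\}.$$
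Let $C_0=\{v:q_v\in U\}$. Comparing support functions shows that $q_v\in U$ exactly when $U$ contains the box $[1-\alpha,1+\beta]$. So $C_0$ is downward closed and relatively closed in the open quadrant, and $\alpha\le1$ on it.

Let $\mathcal X$ be the convex set of smooth $X$ with $X'>0$ that agree with $X_*$ near $0$ and $1$. Their laws belong to $\mathcal P$. Each has a unique worst case $q_{v(X)}$. Indeed, two worst cases with different jump points would average to one with three values, and $J_X$ is strictly increasing along rays. By compactness of $K$, the pair $v(X)$ is continuous in $X$.

Since $dX_*$ has infinite mass, for every smooth measure $\mu\ge0$ of compact support and every $S>0$ there is $X\in\mathcal X$ with $S\mu\le dX\le S\mu+dX_*$. Uniformly over $v\in C_0$,
$$J_X(v)=S\int h_v\,d\mu+O(1). \tag{11}$$
The same estimate holds for any $q\in K$, with $h_v$ replaced by $u\mapsto\int_u^1(q-1)$. Letting $S\to\infty$ and approximating bounded monotone functions by smooth ones gives the following fact.

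$(*)$ A closed, convex, law-invariant subset of $U$ that contains the worst case of every $X\in\mathcal X$ equals $U$.

We claim that $C_0$ is convex. Otherwise, there are $v_1,v_2\in C_0$ and $\vartheta\in(0,1)$ with
$$\vartheta v_1+(1-\vartheta)v_2=\gamma v_0,\qquad\gamma>1,$$
where $v_0$ is the last point of $C_0$ on its ray. Order them so that $s(v_1)<s(v_0)<s(v_2)$. By downward closure, points of $C_0$ with $s(v)\ge s(v_0)$ have $\alpha\le\alpha_0$, and those with $s(v)\le s(v_0)$ have $\beta\le\beta_0$. Hence $\alpha_1>\alpha_0$ and $\beta_2>\beta_0$.

Apply (11) with large $S$ to a nonzero measure supported in $(0,s(v_1))$, and to one supported in $(s(v_2),1)$. This gives $X_1,X_2\in\mathcal X$ with
$$s(v(X_1))<s(v_0)<s(v(X_2)).$$
On both supports, $\vartheta h_{v_1}+(1-\vartheta)h_{v_2}=\gamma h_{v_0}$. Therefore
$$\vartheta J_X(v_1)+(1-\vartheta)J_X(v_2)>J_X(v_0)$$
holds at $X_1$ and $X_2$, and by linearity on the segment between them. By continuity, some $X$ on this segment has $s(v(X))=s(v_0)$, and so $v(X)=v_0$. This contradicts the last inequality. Thus $C_0$ is convex.

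The set $C_0$ is also bounded. Otherwise, it would contain $(\alpha,\beta)$ for a fixed $\alpha>0$ and arbitrarily large $\beta$, contradicting uniform integrability. Its closure therefore defines a range set inside $U$, and this set equals $U$ by $(*)$.

Together with F.1 and F.2, this proves the first assertion of Theorem 2.

### F.4 Dimension One

Suppose that $e_1(U)=0$ or $e_1^\circ(U)=0$. In both cases $e_2(U)=0$, so F.2 or F.3 applies.

**Two-valued profiles.** We claim that the levels $(1-\alpha,1+\beta)$ of $v(X)$ are constant on $\mathcal X$ if $e_1(U)=0$, and that their ratio is constant if $e_1^\circ(U)=0$.

Otherwise, take a segment $X_{\theta_1}$, $\theta_1\in[-1,1]$, in $\mathcal X$ whose endpoints differ in this respect. The jump points of its worst cases lie in the interior of a compact interval $J\subset(0,1)$. Choose $M>\sup_{\theta_1}\sup_J|X_{\theta_1}|$ and set
$$X_\theta=X_{\theta_1}+\theta_2M\chi.$$
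Here $\chi:(0,1)\to[0,1]$ is smooth, has compact support, and equals one except far out in the tails, where $M|\chi'|\le X_*'/2$. Such cutoffs exist because $X_*$ is unbounded at both ends. They keep $X_\theta$ in $\mathcal X$.

As the cutoff moves outward, $X_\theta-\theta_2M\to X_{\theta_1}$ in $\|\cdot\|_U$. Hence $v(X_\theta)\to v(X_{\theta_1})$ uniformly. The faces $\theta_1=\pm1$ then have different levels, or different ratios. On the faces $\theta_2=\pm1$, the profiles jump at losses of opposite signs. This contradicts Lemma 2 and proves the claim.

By $(*)$, $U$ is a box in the first case and a ratio set in the second. If $e_1(U)=0$, Theorem 1 excludes profiles with more than two values. This completes the proof of Theorem 2.

**More than two values.** It remains to treat $e_1^\circ(U)=0$ in the setting of F.2, where $U=U_\varphi$. Consider the affine maps $g(t)=at+b$ with $0<a<1$ and $|b|<1-a$. They satisfy $g(t)\le\max(t,1)$. By dominated convergence, $w\circ g$ and $\psi\circ g$ are continuous in $g$ as elements of $L^1(P_*)$, and they tend to $w$ and $\psi$ as $g$ tends to the identity.

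For $g$ near the identity, we can therefore perturb $p_0$ along two fixed directions to obtain $p_g$, continuous in $g$, such that
$$\int(w\circ g)\,p_g\,dP_*=1,\qquad\int(\psi\circ g)\,p_g\,dP_*=\rho.$$
The density $q=w(g(X_{p_g}))$ lies in $U$. Since $g(X_{p_g})\in\partial\varphi(q)$, every $q'\in U$ satisfies
$$\mathbb E[(q'-q)\,g(X_{p_g})]\le\mathbb E\varphi(q')-\rho\le0.$$
So $w\circ g$ is a profile at $p_g$.

Suppose that $w$, $w'$ and $tw'$ are linearly independent as distributions on $\mathbb R$. Testing against three suitable smooth functions makes $(c,a,b)\mapsto c\,w(a\,\cdot+b)$ a local diffeomorphism. A small square of maps $g$ then gives a 2-cube of pairwise non-proportional profiles, contrary to Lemma 2. Hence
$$(\alpha t+\beta)\,w'=\gamma w\qquad\text{for some }(\alpha,\beta)\ne(0,0)\text{ and some }\gamma.$$

If $\alpha=0$, then $w$ is an increasing exponential. So $\varphi(v)$ is a positive multiple of $v\log v$ plus an affine function, and $U$ is a KL ball.

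If $\alpha\ne0$, put $t_0=-\beta/\alpha$. On the two sides of $t_0$ we have $w(t)=c_\pm|t-t_0|^s$. The function $w$ is finite, nonnegative and nondecreasing, and it takes more than two values. This forces $s>0$ and $c_-=0$. So $\varphi(v)$ is a positive multiple of $v^{1+1/s}$ plus an affine function on $v\ge0$, and $U$ is a Cressie–Read ball with $k=1+1/s$. This proves Theorem 3. ∎
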